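# Limits of Accelerating Approximate Thompson Sampling with Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2024) run Thompson sampling with $\tilde O(\sqrt d)$ underdamped Langevin steps per round. We determine what a smaller budget of $I$ steps can achieve. On well-conditioned log-concave bandits with $K$ arms, the best worst-case Bayesian regret is $\tilde\Theta(K\sqrt d/I)$, whereas exact Thompson sampling has polylogarithmic regret per arm. The lower bound allows the step sizes, frictions, resampling noises and played arms to depend arbitrarily on the rewards and the sampled mean rewards. The upper bound uses no momentum. When step parameters change only after a pull, we also obtain the tight dependence on the condition number. Finally, on a standard Gaussian arm with $n$ observations, the smallest expected squared Wasserstein error of a warm-started chain is $\Theta\big(\frac dn\min\{I^{-2},(nI)^{-2/3}\}\big)$, and every underdamped schedule is dominated by an overdamped one.

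## 1 INTRODUCTION

Thompson sampling (TS) handles a multi-armed bandit by drawing a parameter from each arm's posterior and playing the arm whose draw looks best. Without conjugacy, these draws must be approximated. Mazumdar et al. (2020) use overdamped Langevin Monte Carlo (LMC), started from the previous output and followed by a Gaussian resampling step.

Zheng et al. (2024) substitute underdamped Langevin Monte Carlo (ULMC). They report that the number of steps needed for logarithmic regret falls from $\tilde O(d)$ to $\tilde O(\sqrt d)$, where $d$ is the parameter dimension. They leave open whether momentum provably lowers the regret at an equal budget.

There are good reasons to hope for fewer than $\sqrt d$ steps. A decision uses only one coordinate of each sample, consecutive posteriors are close, and the step size and friction can be retuned after every step. Lower bounds for sampling a fixed target with a fixed step size do not address these possibilities.

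**Our Contribution**

We prove lower bounds that allow for all three, together with matching algorithms.

- **Regret.** Within the family of LMC and ULMC policies, $\tilde\Theta(\sqrt d)$ steps per round are necessary and sufficient to keep the polylogarithmic Bayesian regret of exact TS. Below this threshold the optimal regret is $\tilde\Theta(K\sqrt d/I)$, and LMC attains it (Theorems 2–4).
- **Posterior tracking.** On a Gaussian arm we find the optimal Wasserstein error up to a universal constant, for all $d$, $n$ and $I$. Momentum does not improve this error even by a constant factor (Theorem 1).

Both results start from an exact identity: a chain that responds to its target within $k$ steps has relative excess variance at least of order $1/k$, whatever its friction. In high dimension such a chain misses the thin shell that carries the target's mass. We hide the advantage of the best arm in that shell.

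## 2 RELATED WORKS

**Thompson Sampling** can have linear regret under adversarially chosen approximation errors (Phan et al., 2019). For Langevin samplers, Mazumdar et al. (2020) and Zheng et al. (2024) state frequentist regret bounds that grow polynomially with $d$, so they do not conflict with our lower bound. Wang et al. (2025) use one update per reward, with exploration noise scaled to the error of the whole parameter vector. None of these works bounds the regret from below in terms of the step budget.

Our upper bounds borrow the posterior symmetry of Russo and Van Roy (2014), the optimism argument of Agrawal and Goyal (2017), and doubling batches as in Karbasi et al. (2023). Averaging a gap-dependent bound over the prior follows Lai (1987) and Atsidakou et al. (2023).

**Langevin Monte Carlo** in the underdamped form considered here was analyzed by Cheng et al. (2018). Kim et al. (2025) follow it to its overdamped limit. Pedrotti and Whalley (2026) show that LMC already reaches scaled Wasserstein accuracy $\epsilon$ in $\tilde O(\kappa\sqrt d/\epsilon)$ steps, where $\kappa$ is the condition number. Theorem 4 relies on their bias bound.

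The closest negative results are Gaussian calculations at a constant step size (Wibisono, 2018; Li et al., 2022; Perbost et al., 2026), and an example of Chen et al. (2026) in which the stationary bias of LMC concentrates on one coordinate. Our bounds concern regret and moving posteriors, and they cover arbitrary schedules. Lee et al. (2019) give upper bounds for moving targets. Altering a function where an algorithm does not look is the classical device of Nemirovski and Yudin (1983).

## 3 PROBLEM SETTING

There are $K\ge2$ arms with independent parameters $x_{a,*}\sim\pi_a$ in $\mathbb R^d$. Pulling arm $a$ returns an independent observation $Z\sim\mathtt P_a(\cdot|x_{a,*})$. The observation includes a reward whose mean $r_a$ is the first coordinate of $x_{a,*}$. Let $\Delta_a=\max_{a'}r_{a'}-r_a$, and let $A_n$ be the arm played in round $n$. The Bayesian regret is
$$\mathfrak R(N)=\mathbb E\sum_{n=1}^N\Delta_{A_n}.$$

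**Assumption 1** (Likelihood). For all $a$ and $z$, the function $-\log\mathtt P_a(z|\cdot)$ is $C^2$ with Hessian between $m\mathbf I$ and $L\mathbf I$.

**Assumption 2** (Prior). The function $-\log\pi_a$ satisfies the same conditions, and its minimizer has norm at most $2\sqrt{d/m}$.

We write $\kappa=L/m$ and $\ell=8\log(KNd)$. The letters $c$ and $C$ denote positive universal constants.

**Remark 1.** We allow vector observations so that the dimension can exceed one. Suppose the observation were a scalar with mean $x_1$, were $\nu$-strongly log-concave under every $x$, and had a score $s(z,x)=\nabla_x\log\mathtt P(z|x)$ that is $L$-Lipschitz in $z$. The score has mean zero and the observation has variance at most $1/\nu$, so $\|s(x_1,x)\|\le L/\sqrt\nu$. Thus $s(0,\cdot)$ is bounded on $\{x_1=0\}$, which contradicts Assumption 1 when $d\ge2$.

For a step size $h>0$ and a friction $\gamma>0$, put
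$$\delta=e^{-\gamma h},\qquad p=\frac{1-\delta}{\gamma},\qquad q=\frac{h-p}{\gamma}.$$
A *Langevin step* on a potential $U$ is
$$\begin{pmatrix}x'\\v'\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}x+pv-q\nabla U(x)\\ \delta v-p\nabla U(x)\end{pmatrix},\ Q\otimes\mathbf I\right),\qquad Q=\begin{pmatrix}2q-p^2&p(1-\delta)\\p(1-\delta)&1-\delta^2\end{pmatrix}.\tag{1}$$
This is the step of Zheng et al. (2024), with their extra parameter $u$ removed by the substitution $(v,h,\gamma)\mapsto(v/\sqrt u,\ h\sqrt u,\ \gamma/\sqrt u)$. We also allow the *overdamped step* $(\delta,p,q)=(0,0,\theta)$ with $\theta\ge0$, which is LMC with step size $\theta$.

> **Algorithm 1** A Langevin policy with budget $I$.
>
> In each round, perform finitely many of the following operations, with at most $I$ of the second kind in total. Then play an arm.
>
> 1. Open a chain for some arm, with $x=0$ and $v\sim\mathcal N(0,\mathbf I)$.
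> 2. Apply a Langevin step to a chain. The potential is $-\log\pi_a$ plus any weighted sum of the negative log-likelihoods observed on that arm.
> 3. Add independent $\mathcal N(0,S\otimes\mathbf I)$ noise to a chain, for any $2\times2$ matrix $S\succeq0$.

Every choice may depend on $(K,d,m,L,N,I)$, on a random seed, on past rewards, and on the first coordinates of all positions, velocities and gradients computed so far. The policy has no other access to the instance. The class includes warm starts, minibatches, resampling, higher temperatures and forced exploration.

A policy is *steady* if the step parameters of a chain change only after its arm is pulled. The algorithm of Zheng et al. (2024), with step sizes indexed by the number of pulls, is steady. If it advances every arm in every round, then $I$ is $K$ times its number of inner steps. Remark 2 covers its tuning with zero initial velocity.

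## 4 POSTERIOR ANALYSIS

This section gives the variance identity and its two uses. All proofs are in the Supplementary Materials.

### 4.1 Discrete-Time Dynamics Analysis

Consider $k$ steps in one dimension with arbitrary deterministic parameters, where step $i$ targets $\mathcal N(c_i,\sigma_i^2)$. With $\lambda_i=\sigma_i^{-2}$ and $\mathbf e=(1,0)^\top$, define
$$T_i=\begin{pmatrix}1-\lambda_iq_i&p_i\\-\lambda_ip_i&\delta_i\end{pmatrix},\qquad P_i=\mathbf e^\top T_k\cdots T_{i+1}\mathbf e,\qquad P_k=1.$$
Thus $P_i$ is the fraction of a displacement at time $i$ that survives to time $k$.

**Lemma 1** (Variance identity). *If $x_0\sim\mathcal N(c_0,\sigma_0^2)$ and $v_0\sim\mathcal N(0,1)$ are independent, then $x_k$ is Gaussian, with*
$$\mathbb Ex_k=c_k-\sum_{i=1}^kP_{i-1}(c_i-c_{i-1}),$$
$$\operatorname{Var}x_k=\sigma_k^2+\sum_{i=1}^kP_{i-1}^2(\sigma_{i-1}^2-\sigma_i^2)+\sum_{i=1}^k\sigma_i^2(P_i-P_{i-1})^2.$$
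*Added noise leaves the mean unchanged and can only increase the variance.*

The first sum in the variance is the cost of lagging behind the target. The second is the cost of moving toward it. Friction affects both only through the sequence $P_i$.

When every step targets the same precision $\lambda$, define
$$\mathcal E(\lambda)=P_0^2+\sum_{i=1}^k(P_i-P_{i-1})^2.$$

**Lemma 2** (Excess variance). *Every schedule of $k$ steps has $\mathcal E(\lambda)\ge1/(k+1)$. If all $k\ge1$ steps use the same parameters, then for every $\lambda\ge1$,*
$$\max\{\mathcal E(1),\mathcal E(\lambda)\}\ge\tfrac1{96}\min\{1,\lambda/k\}.$$

### 4.2 Posterior Tracking Analysis

Take one arm with prior $\mathcal N(0,\mathbf I)$ and observations $\mathcal N(x_*,\mathbf I)$. Give its chain a perfect start, with $x$ and $v$ independent standard Gaussian vectors. In round $n$, one observation arrives and the chain takes $I$ steps on the new posterior $\mu^{(n)}$.

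Here a *schedule* is any deterministic sequence of step parameters and added noises. Let $\hat\mu^{(n)}$ be the law of the position after round $n$, given the observations.

**Theorem 1** (Optimal tracking error). *Let $\Psi_n=\frac d{n+1}\min\{I^{-2},(nI)^{-2/3}\}$.*

1. *For every schedule and every $n\ge1$, some overdamped schedule has no larger value of $\mathbb E\,W_2^2(\hat\mu^{(n)},\mu^{(n)})$.*
2. *Every schedule satisfies $\mathbb E\,W_2^2(\hat\mu^{(n)},\mu^{(n)})\ge\Psi_n/96$ for all $n\ge1$.*
3. *One overdamped schedule satisfies $\mathbb E\,W_2^2(\hat\mu^{(n)},\mu^{(n)})\le2\Psi_n$ for all $n\ge1$.*

The theorem gives the cost of each level of accuracy on this arm.

| Root mean square $W_2$ error at round $n$ | Steps per round, up to constants |
|---|---|
| $\sqrt{d/n}$ | $1$ |
| $1/\sqrt n$ | $\lceil\sqrt d\,\min\{1,d/n\}\rceil$ |
| $1/n$ | $\sqrt{nd}$ |

The first row is the scale guaranteed by Theorem 2 of Zheng et al. (2024). The second is one posterior standard deviation, and there a warm start saves at most a constant factor during the first $d$ rounds. The third is the rate those authors name as their target. No budget independent of $n$ attains it.

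### 4.3 Hiding the Mean Reward in a Shell

Write $w=(t,w_1,w_2)\in\mathbb R\times\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $d_1=\lfloor(d-1)/2\rfloor$ and $d_2=d-1-d_1$. Define
$$\mathcal S_M=\Big\{w:\ \big|\|w_j\|-\sqrt{d_j}\big|\le M\ \text{ for }j=1,2\Big\}.$$

**Lemma 3** (Hidden shift). *There is a universal $\epsilon_0\in(0,\frac12]$ such that, whenever $3/\epsilon_0\le M\le\sqrt{d_1}/2$, some smooth $V$ satisfies:*

- *$\frac12\mathbf I\preceq\nabla^2V\preceq\frac32\mathbf I$ everywhere;*
- *$V(w)=\|w\|^2/2$ outside $\mathcal S_M$;*
- *$\mathbb Et\ge\epsilon_0M/4$ under the density proportional to $e^{-V}$.*

A chain with excess variance $1/k$ stays about $\sqrt d/k$ outside the Gaussian typical set. It therefore cannot detect a shift of that size in the mean reward.

## 5 REGRET ANALYSIS

### 5.1 Regrets for Exact Thompson Sampling

We first record the benchmark, which follows from standard arguments.

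**Theorem 2.** *Under Assumptions 1 and 2, exact TS satisfies*
$$\mathfrak R(N)\le C\ell^2K\sqrt{\kappa/m}.$$

The dimension enters only through the logarithm $\ell$. Any polynomial dependence on $d$ below is therefore caused by the sampler.

### 5.2 Regrets for Approximate Thompson Sampling

**Theorem 3** (Lower bound). *Let $\kappa\ge4$ and $N\ge K$, and fix a Langevin policy with budget $I\ge1$. Put $\tau=\sqrt d/I$, or $\tau=\min\{\kappa,I\}\sqrt d/I$ if the policy is steady. If $\tau^2\ge C\log(KI)$, then some instance satisfying Assumptions 1 and 2 has*
$$\mathfrak R(N)\ge cK\tau/\sqrt m.$$
*In this instance all likelihoods, and all priors but one, are Gaussian.*

The matching algorithm is built from *jobs*. A job of length $k$ on $s$ observations of an arm opens a chain and takes $k$ overdamped steps on the corresponding posterior, with $\theta=\ell/(km(s+1))$. It returns the first coordinate of the final position. If $k<\kappa\ell$, it instead idles for $k$ steps and returns $0$. Its *width* is
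$$\omega(s,k)=C_0\sqrt{\frac\ell m}\left(\frac1{\sqrt{s+1}}+\frac{\kappa\ell\sqrt d}k\right),$$
where $C_0$ is a sufficiently large universal constant.

> **Algorithm 2** TS with overdamped jobs.
>
> Each arm has a prior queue and a posterior queue. Each queue runs jobs of lengths $1,2,4,\dots$ in order. Prior jobs use no observations. A posterior job uses the observations available at its first step. With $J=\lfloor I/2\rfloor$, in round $n$:
>
> 1. Give $J$ steps to the prior queues, one at a time, in continuing cyclic order.
> 2. If $n>1$, give $J$ steps to the posterior queue of $A_{n-1}$.
> 3. Let $(\hat r_a,\omega_a)$ be the output and width of the last finished posterior job of arm $a$. If there is none, use its last finished prior job. If there is neither, use $(0,\omega(0,1))$.
> 4. Draw independent $\xi_{a,n}\sim\mathcal N(0,1)$ and play $A_n=\arg\max_a(\hat r_a+\omega_a\xi_{a,n})$.

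**Theorem 4** (Upper bound). *For $I\ge2$, Algorithm 2 is a steady Langevin policy with budget $I$. Under Assumptions 1 and 2 it satisfies*
$$\mathfrak R(N)\le\frac{C\ell^3K}{\sqrt m}\left(\sqrt\kappa+\frac{\kappa\sqrt d}I\right).$$

The first term is the statistical cost already present in Theorem 2. The second is the cost of computation. Comparing it with Theorem 3 gives the following.

**Corollary 1.** *Let $N\ge K$. Up to a factor $O(\ell^3)$, the smallest worst-case regret is:*

- *$K\sqrt{d/m}\,/I$ over all Langevin policies, when $\kappa\ge4$ is a constant and $2\le I\le c\sqrt{d/\ell}$;*
- *$K\kappa\sqrt{d/m}\,/I$ over steady policies, when $4\le\kappa\le I\le c\sqrt{\kappa d/\ell}$.*

Thus a budget of $d^{1/2-\epsilon}$ forces regret of order $d^\epsilon$ per arm, with or without momentum. A budget of $\sqrt d$ overdamped steps restores polylogarithmic regret.

## 6 CONCLUSIONS AND DISCUSSIONS

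The budget $\sqrt d$ is the point at which Langevin TS matches the Bayesian regret guarantee of exact TS, up to logarithms. At smaller budgets, momentum improves the worst-case regret by at most logarithmic factors in the ranges of Corollary 1. For tracking a standard Gaussian posterior it gives no improvement at all.

Our regret bounds average over the prior. The hard instance has a gap of order $\tau/\sqrt m$, and its loss occurs in the first $K/2$ rounds. Theorem 4 shows that, in the ranges of Corollary 1, longer horizons and other instances add only logarithmic factors. Theorem 1, by contrast, constrains every round.

The lower bounds are specific to step (1). They do not cover Metropolis corrections, noiseless optimization, tuning based on the remaining coordinates, or higher-order integrators such as that of Shen and Lee (2019). For policies that are not steady, the optimal dependence on $\kappa$ remains open.

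# Supplementary Materials

## A PROOF OUTLINE

1. Derive the variance identity and bound the excess variance (B.1, B.2).
2. Balance lag against discretization error on a Gaussian arm (B.3).
3. Bound the regret of exact TS (C).
4. Construct the hidden shift and couple it with a Gaussian instance (D.1, D.2).
5. Bound the error of a job and the regret of Algorithm 2 (D.3).

Rescaling $x$ preserves the class of Langevin policies and rescales the regret, so each proof may fix $m$. We use three known facts.

**Fact 1** (Durmus and Moulines, 2019; Ledoux, 2001). An $m'$-strongly log-concave law on $\mathbb R^d$ has $\mathbb E\|x-\text{mode}\|^2\le d/m'$. Every 1-Lipschitz $f$ satisfies $\mathbb P(|f-\mathbb Ef|>u)\le2e^{-m'u^2/2}$.

**Fact 2** (Laurent and Massart, 2000). For $u>0$, $\mathbb P(\chi_D^2\le(1-u)D)\le e^{-Du^2/4}$.

**Fact 3** (Pedrotti and Whalley, 2026, Theorem 1). Let $\mu\propto e^{-U}$ with $U\in C^2$ and $m'\mathbf I\preceq\nabla^2U\preceq L'\mathbf I$. For $0<\theta\le1/L'$, the invariant law $\mu_\theta$ of LMC satisfies $W_2(\mu,\mu_\theta)\le6\theta L'\sqrt{d/m'}$.

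## B ANALYSIS OF UNDERDAMPED LANGEVIN MONTE CARLO

### B.1 Proof of Lemma 1

Let $\Sigma_i=\operatorname{diag}(\sigma_i^2,1)$. Dropping the index, direct multiplication gives
$$T\Sigma T^\top+Q=\begin{pmatrix}\sigma^2+\lambda q^2&\lambda pq\\\lambda pq&1+\lambda p^2\end{pmatrix}=\Sigma+\sigma^2(\mathbf e-T\mathbf e)(\mathbf e-T\mathbf e)^\top.$$
Hence $D_i=\operatorname{Cov}\big((x_i,v_i)\big)-\Sigma_i$ satisfies $D_0=0$ and
$$D_i=T_i\big[D_{i-1}+(\sigma_{i-1}^2-\sigma_i^2)\mathbf e\mathbf e^\top\big]T_i^\top+\sigma_i^2(\mathbf e-T_i\mathbf e)(\mathbf e-T_i\mathbf e)^\top.$$
Similarly, $b_i=\mathbb E(x_i,v_i)^\top-c_i\mathbf e$ satisfies $b_0=0$ and $b_i=T_i[b_{i-1}-(c_i-c_{i-1})\mathbf e]$. Unrolling the recursions gives the stated values of $\mathbf e^\top D_k\mathbf e$ and $\mathbf e^\top b_k$. By linearity, added noise contributes an independent centered Gaussian term to $x_k$. ∎

### B.2 Proof of Lemma 2

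Since $1=P_0+\sum_i(P_i-P_{i-1})$, Cauchy–Schwarz gives the first claim. This also gives the second claim when $\lambda\le16$. We may therefore assume that $\lambda>16$ and that $\mathcal E(1),\mathcal E(\lambda)\le1/4$.

Put $\eta=p^2+(1-\delta)q$. Then
$$p^2\le\eta,\qquad\eta/2\le q\le\eta.$$
For an overdamped step this is immediate. Otherwise $\eta=hp$, and $q$ is the integral over $[0,h]$ of a concave function increasing from $0$ to $p$.

Let $z_j=\mathbf e^\top T^j\mathbf e$, $R_j=z_{j-1}-z_j$ and $S=\sum_{j=1}^kR_j^2$, so that $\mathcal E=z_k^2+S$. Eliminating the velocity gives
$$R_{j+1}=\lambda\Big(qz_j+p^2\sum_{i=0}^{j-1}\delta^{j-1-i}z_i\Big).\tag{2}$$

**Precision 1.** Let $\Gamma=\min\{k,1/(1-\delta)\}\ge1$. As long as $z_0,\dots,z_j$ are nonnegative and $j<k$, equation (2) shows that they lie in $[0,1]$ and that $R_{j+1}\le2\eta\Gamma$. Since $\mathcal E(1)\le1/4$, the sequence falls to $1/2$ or below by time $k$. Therefore
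$$\eta\Gamma\ge1/(4k).\tag{3}$$

**Precision $\lambda$.** Put $\zeta=\lambda\eta$ and $\beta=\delta+\lambda(\eta-q)$. Equation (2) yields
$$R_1=\lambda q,\qquad R_{j+1}=\beta R_j+\zeta z_j\quad(j\ge1).\tag{4}$$
We have $\zeta/2\le R_1\le1/2$, $\ 1-\beta\le1-\delta$, and $|1-\beta|\le\max\{1-\delta,\zeta\}$.

Define $F_j=R_j^2+\zeta z_jz_{j-1}$, so that $F_1\ge\zeta/2$. Multiplying (4) by $R_{j+1}+R_j=z_{j-1}-z_{j+1}$ gives
$$F_{j+1}-F_j=-(1-\beta)R_j(R_{j+1}+R_j).$$
Hence $|F_j-F_1|\le2\max\{1-\delta,\zeta\}\,S$ for $j\le k$. If this bound is at least $\zeta/4$, then (3) gives $S\ge\frac18\min\{1,\lambda/(4k)\}$, and we are done. Otherwise
$$\sum_{j=1}^kF_j\ge k\zeta/4.\tag{5}$$

Multiplying (4) by $z_j$ and summing by parts gives
$$\zeta\sum_{j=1}^{k-1}z_j^2=z_kR_k-R_1+S+\frac{1-\beta}2\Big(1-z_{k-1}^2-\sum_{j=1}^{k-1}R_j^2\Big).$$
The last bracket lies in $[0,1]$, because the subtracted terms total at most $2\mathcal E(\lambda)\le1/2$. Using $2z_jz_{j-1}\le z_j^2+z_{j-1}^2$ and $\zeta/2\le R_1\le1/2$, we obtain
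$$\sum_{j=1}^kF_j\le2S+z_kR_k+\frac{z_k^2}2+\frac{1-\delta}2\le3\mathcal E(\lambda)+\frac{1-\delta}2.$$
By (3), $1-\delta\le1/\Gamma\le4k\zeta/\lambda\le k\zeta/4$. Combining this with (5) gives
$$3\mathcal E(\lambda)\ge k\zeta/8\ge\Gamma\zeta/8\ge\lambda/(32k).\qquad∎$$

### B.3 Proof of Theorem 1

The posterior variance after round $l$ is $1/(l+1)$. In each coordinate, the increments of the posterior mean are uncorrelated and centered, with variances $1/(l(l+1))$.

Apply Lemma 1 with $k=nI$, conditionally on the observations. Averaging the formula for $W_2^2$ between isotropic Gaussians gives
$$\frac{n+1}d\,\mathbb EW_2^2=\mathsf L_n+\Big(\sqrt{1+\mathsf L_n+\mathsf H_n+\mathsf N_n}-1\Big)^2,\tag{6}$$
where $\mathsf N_n\ge0$ comes from added noise and
$$\mathsf L_n=\sum_{l=1}^n\frac{n+1}{l(l+1)}P_{(l-1)I}^2,\qquad\mathsf H_n=\sum_{l=1}^n\frac{n+1}{l+1}\sum_{i=(l-1)I+1}^{lI}(P_i-P_{i-1})^2.$$

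**Part 1.** Let $\tilde P_i=\min_{i\le j\le k}|P_j|$. This sequence is nondecreasing and ends at $1$. It satisfies
$$0\le\tilde P_i\le|P_i|,\qquad\tilde P_i-\tilde P_{i-1}\le|P_i-P_{i-1}|.$$
It is the response sequence of the overdamped schedule with $1-\lambda_i\theta_i=\tilde P_{i-1}/\tilde P_i$, where $0/0=0$. Passing to this schedule and removing added noise increases none of $\mathsf L_n,\mathsf H_n,\mathsf N_n$. The claim follows from (6).

**Part 2.** Let $j$ be the smallest integer in $[1,n]$ with $P_{(n-j)I}\le1/2$. If there is none, then $\mathsf L_n\ge1/4$, which suffices. Otherwise $\mathsf L_n\ge(j-1)/(4n)$, and Cauchy–Schwarz over the last $jI$ steps gives $\mathsf H_n\ge1/(4jI)$.

Since $(\sqrt{1+u}-1)^2\ge u^2/6$ on $[0,1]$, expression (6) is at least
$$\frac{j-1}{4n}+\frac1{96j^2I^2}.$$
For $j=1$ this equals $I^{-2}/96$. For $j\ge2$ it is at least
$$\tfrac1{96}\max\{j/n,(jI)^{-2}\}\ge\tfrac1{96}(j/n)^{2/3}(jI)^{-2/3}=\tfrac1{96}(nI)^{-2/3}.$$

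**Part 3.** Put $\epsilon_n=\min\{1,(I^2/n)^{1/3}\}$. In round $n$, choose overdamped steps so that the product of the last $j$ factors $1-\lambda_i\theta_i$ equals $1-j\epsilon_n/I$, for $0\le j\le I$. Add no noise. With $\mathsf L_0=\mathsf H_0=0$,
$$\mathsf L_n=(1-\epsilon_n)^2\Big(\frac{n+1}n\mathsf L_{n-1}+\frac1n\Big),\qquad\mathsf H_n=(1-\epsilon_n)^2\frac{n+1}n\mathsf H_{n-1}+\frac{\epsilon_n^2}I.$$
Let $X_n$ denote either $n\epsilon_n\mathsf L_n$ or $I\mathsf H_n/\epsilon_n$. Then $X_1\le1$, and for $n\ge2$,
$$X_n\overset{(i)}\le(1-\epsilon_n)^2\frac{n+1}{n-1}X_{n-1}+\epsilon_n\overset{(ii)}\le(1-\epsilon_n)X_{n-1}+\epsilon_n,$$
where $(i)$ uses $1\le\epsilon_{n-1}/\epsilon_n\le n/(n-1)$ and $(ii)$ uses $\epsilon_n\ge n^{-1/2}\ge2/(n+1)$. Hence $X_n\le1$ for all $n$.

Expression (6) is at most $\mathsf L_n+(\mathsf L_n+\mathsf H_n)^2/4$. If $n\le I^2$, then $\mathsf L_n=0$ and $\mathsf H_n=1/I$. If $n>I^2$, then $\mathsf L_n\le(nI)^{-2/3}$ and $\mathsf H_n\le(nI)^{-1/3}$. The claimed bound follows in both cases. ∎

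## C ANALYSIS OF EXACT THOMPSON SAMPLING

Take $m=1$. We begin with two estimates that are used again in D.3.

First, a one-dimensional density $f$ with $(-\log f)''\le\kappa$ and mode $t_0$ satisfies $f(t)\ge f(t_0)e^{-\kappa(t-t_0)^2/2}$, so $f\le\sqrt\kappa$. Applying this to $r_a$ given all other coordinates and arms yields
$$\mathbb P(0<\Delta_a\le u)\le\sqrt\kappa\,u.\tag{7}$$

Second, Fact 1 and Assumption 2 give $\mathbb E\|x_{a,*}\|^2\le9d$, so $\mathbb E\max_a\Delta_a^2\le36Kd$. By Cauchy–Schwarz, events $B_n$ of probability at most $12KNe^{-\ell}$ satisfy
$$\sum_{n=1}^N\mathbb E[\Delta_{A_n}\mathbb I(B_n)]\le C.\tag{8}$$

**Proof of Theorem 2.** Let $a^*$ be the optimal arm and $s_a$ the number of pulls of $a$ before round $n$. Put $\omega_a=\sqrt{2\ell/(s_a+1)}$. Let $G_n$ be the event that, for every arm, both the true and the sampled mean reward lie within $\omega_a$ of the posterior mean. Fact 1 gives $\mathbb P(G_n^c)\le4Ke^{-\ell}$.

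On $G_n$ we have $\Delta_{A_n}\le4\max\{\omega_{A_n},\omega_{a^*}\}$. Given the history, the true and sampled parameters are exchangeable. Exchanging them swaps $A_n$ with $a^*$ and preserves $G_n$. Therefore
$$\mathbb E[\Delta_{A_n}\mathbb I(G_n)]\le8\,\mathbb E\big[\omega_{A_n}\mathbb I(G_n,\ A_n\ne a^*,\ \omega_{A_n}\ge\omega_{a^*})\big]\le8\,\mathbb E\big[\omega_{A_n}\mathbb I(0<\Delta_{A_n}\le4\omega_{A_n})\big].$$
Each arm is played at most once at each pull count. Summing over rounds and using (7) and (8) gives
$$\mathfrak R(N)\le C+64K\sqrt\kappa\,\ell\sum_{s=0}^{N-1}\frac1{s+1}\le CK\sqrt\kappa\,\ell^2.\qquad∎$$

## D ANALYSIS OF APPROXIMATE THOMPSON SAMPLING

### D.1 Proof of Lemma 3

Fix a smooth even $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $G(u_0,u_1,u_2)=u_0\phi(u_0)\phi(u_1)\phi(u_2)$ and $\varrho_j=\|w_j\|-\sqrt{d_j}$. Define
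$$V(w)=\tfrac12\|w\|^2-\epsilon_0M^2\,G(t/M,\ \varrho_1/M,\ \varrho_2/M).$$

The perturbation vanishes outside $\mathcal S_M$. On $\mathcal S_M$, the gradients of $t,\varrho_1,\varrho_2$ are orthonormal, and $\|\nabla^2\varrho_j\|\le1/\|w_j\|\le1/M$. The Hessian of the perturbation therefore has norm at most $\epsilon_0(\sup\|\nabla^2G\|+2\sup\|\nabla G\|)$. Choose $\epsilon_0\le1/2$ so that this is at most $1/2$.

Let $b=\epsilon_0M\in[3,M/2]$ and $\rho=\phi(\varrho_1/M)\phi(\varrho_2/M)$. Given $(w_1,w_2)$, the density of $t$ is proportional to
$$\exp\big(-t^2/2+\rho\,b\,t\,\phi(t/M)\big).$$
Pairing $t$ with $-t$ shows that its mean is nonnegative and that its normalizing constant is nondecreasing in $\rho$.

Consequently $\{\rho=1\}$ is at least as likely under $e^{-V}$ as under the standard Gaussian. Under the Gaussian, $\mathbb E\varrho_j^2\le\mathbb E(\|w_j\|^2-d_j)^2/d_j=2$. Thus $\mathbb P(\rho=1)\ge1-16/M^2\ge1/2$.

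When $\rho=1$, the conditional law of $t$ is $\frac12$-strongly log-concave with mode $b$. By Fact 1 its mean is at least $b-\sqrt2\ge b/2$. Hence $\mathbb Et\ge b/4$. ∎

### D.2 Proof of Theorem 3

Take $m=1/2$, so that $L=\kappa/2$. Put $\lambda_1=1$, $\lambda_2=\kappa/4$, $k=2I$ and $n_0=\lfloor K/2\rfloor$. Let $\Lambda=\lambda_2$ for a steady policy and $\Lambda=1$ otherwise. Set
$$\varepsilon=\tfrac1{96}\min\{1,\Lambda/k\},\qquad M=\varepsilon\sqrt{d_1}/8.$$
Since $\tau\le\sqrt d$, the hypothesis with a large enough $C$ gives $d\ge12$, and then $M\ge c\tau$. It also ensures
$$M\ge3/\epsilon_0,\qquad ke^{-M^2}\le1/16,\qquad\epsilon_0M\ge64\sqrt{2\log K}.\tag{9}$$

**A Gaussian reference instance.** Write $x=(t,y_1,y_2)$ in the blocks of Section 4.3. Draw independent centers $\mathbf c_j\sim\mathcal N(0,3\lambda_j^{-1}\mathbf I)$, and define
$$w(x)=\big(t,\ \sqrt{\lambda_1}(y_1-\mathbf c_1),\ \sqrt{\lambda_2}(y_2-\mathbf c_2)\big).$$
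Give every arm the prior proportional to $e^{-\|w(x)\|^2/2}$. Observations are $\mathcal N(x_{a,*},\mathbf I)$, and the reward is their first coordinate.

During the first $n_0$ rounds, at most $K/2$ arms are pulled. At most $K/4$ arms receive more than $k$ steps, counting all their chains. Hence there is a fixed arm $a$ that, with probability at least $1/4$, is not pulled and receives at most $k$ steps in those rounds.

**Its chains avoid the shell.** In the reference instance, the first coordinates evolve without reference to the others. Condition on the seed and on the first coordinates of all parameters, observations and underlying standard Gaussian noises. This fixes every choice of the policy. It does not change the law of the centers or of the remaining noise coordinates.

Consider one of the first $k$ steps on arm $a$, made before that arm is pulled. Its gradient is evaluated on a chain that has taken fewer than $k$ steps, all on the prior. Each coordinate of $y_j-\mathbf c_j$ started with variance $3/\lambda_j$ and has targeted $\mathcal N(0,1/\lambda_j)$. By Lemma 1, at the evaluation point,
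$$w_j\sim\mathcal N(0,s_j^2\mathbf I),\qquad s_j^2\ge1+2P_0^2+\sum_i(P_i-P_{i-1})^2\ge1+\mathcal E(\lambda_j).\tag{10}$$
This also holds if the chain has taken no steps, with $P_0=\mathcal E=1$.

If the policy is steady, the chain has used constant parameters. In either case, Lemma 2 gives $s_j^2\ge1+\varepsilon$ for some $j$. For that $j$,
$$\mathbb P(w\in\mathcal S_M)\le\mathbb P\Big(\chi^2_{d_j}\le\frac{(1+\varepsilon/8)^2}{1+\varepsilon}d_j\Big)\overset{(i)}\le\mathbb P\big(\chi^2_{d_j}\le(1-\varepsilon/3)d_j\big)\overset{(ii)}\le e^{-M^2},$$
where $(i)$ uses $\varepsilon\le1$ and $(ii)$ is Fact 2. By (9), the probability that any of these evaluation points lies in the shell is at most $1/16$.

**The hard instance.** Replace the prior of arm $a$ by the density proportional to $e^{-V(w(x))}$, with $V$ from Lemma 3. Its potential has Hessian between $\frac12\mathbf I$ and $\frac32\lambda_2\mathbf I\preceq L\mathbf I$. Its mode is still $(0,\mathbf c_1,\mathbf c_2)$.

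Run the policy on both instances with the same centers, seed and noises, and with the same parameters and observations for the other arms. The runs agree until arm $a$ is pulled or one of its gradients is evaluated in the shell. Let $F$ be the event that arm $a$ is not pulled in the first $n_0$ rounds of the hard instance. Then $\mathbb P(F)\ge1/4-1/16$.

Chebyshev's inequality gives
$$\mathbb P\big(\|\mathbf c_1\|^2+\|\mathbf c_2\|^2>8d\big)\le\frac{18}{25d}\le\frac1{16}.$$
We can therefore fix centers for which Assumption 2 holds and $\mathbb P(F)\ge1/8$. Assumption 1 holds because $m\le1\le L$.

With the centers fixed, $F$ is independent of $x_{a,*}$. The other mean rewards are standard Gaussians, so the positive part of their maximum has mean at most $\sqrt{2\log K}$. Thus
$$\mathfrak R(N)\ge n_0\,\mathbb E\Big[\mathbb I(F)\big(r_a-\max_{a'\ne a}r_{a'}\big)\Big]\overset{(i)}\ge n_0\Big(\frac{\epsilon_0M}{32}-\sqrt{2\log K}\Big)\overset{(ii)}\ge\frac{\epsilon_0KM}{192},$$
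where $(i)$ uses Lemma 3, and $(ii)$ uses (9) and $n_0\ge K/3$. Since $M\ge c\tau$, the theorem follows. ∎

**Remark 2** (Zero initial velocity). The proof also covers $v_0=0$ under the tuning of Zheng et al. (2024), which in our units is $\gamma=2\sqrt L$ and $h\le1/\sqrt L$.

For $\lambda\le L/2$, this tuning gives
$$1-\delta-\lambda q-2\sqrt\lambda\,p\ge p(\gamma-\lambda h-2\sqrt\lambda)\ge0.$$
Right multiplication by $T$ therefore preserves the set of rows $(P,B)$ with $0\le\sqrt\lambda B\le P$. This set contains $\mathbf e^\top$, so it contains $(P_0,B_0)=\mathbf e^\top T_i\cdots T_1$ for a chain of any length $i$. Setting $v_0=0$ lowers $s_j^2$ by $\lambda_jB_0^2\le P_0^2$, so the bound $s_j^2\ge1+\mathcal E(\lambda_j)$ in (10) still holds.

### D.3 Proof of Theorem 4

Algorithm 2 takes at most $2J\le I$ steps per round, and each of its chains has constant parameters. It is therefore a steady Langevin policy. Take $m=1$. Generate the observations of every arm and the noises of every job in advance.

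**Accuracy of a job.** We claim that, for fixed $s<N$ and $k$,
$$\mathbb P\big(|\hat r_a-r_a|>\omega(s,k)\big)\le5e^{-\ell}.\tag{11}$$
If $k<\kappa\ell$, then $\hat r_a=0$ and $\omega(s,k)\ge C_0\sqrt{\ell d}$. The claim follows from $|\mathbb Er_a|\le3\sqrt d$ and Fact 1.

Otherwise, condition on the $s$ observations and let $\mu$ be their posterior. Its potential has Hessian between $(s+1)\mathbf I$ and $\kappa(s+1)\mathbf I$, and $\theta\le1/(\kappa(s+1))$. Each step contracts distances by the factor $1-\ell/k$. We bound three errors.

- By Fact 1, $r_a$ is within $\sqrt{2\ell/(s+1)}$ of its posterior mean, except with probability $2e^{-\ell}$.
- The output is a Lipschitz function of the job's standard Gaussian noises, with squared constant at most $2\theta\sum_{j\ge0}(1-\ell/k)^{2j}\le2/(s+1)$. It is thus within $2\sqrt{\ell/(s+1)}$ of its own mean, except with probability $2e^{-\ell}$.
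- By contraction and Fact 3, the two means differ by at most
$$e^{-\ell}\big(\mathbb E_\mu\|x\|^2\big)^{1/2}+2W_2(\mu,\mu_\theta)\le e^{-\ell}\big(\mathbb E_\mu\|x\|^2\big)^{1/2}+\frac{12\kappa\ell\sqrt d}k.$$

Markov's inequality over the observations gives $\mathbb E_\mu\|x\|^2\le9de^\ell$, except with probability $e^{-\ell}$. The first term in the last display is then at most $3/\sqrt N\le3/\sqrt{s+1}$. This proves (11).

**Widths in use.** After a queue has received $S\ge1$ steps, its last finished job has length greater than $S/4$. A job of length $k$ begins at the $k$th step of its queue.

An arm with $s\ge1$ pulls therefore uses a job of length $k>sJ/4$, on $\lceil k/J\rceil>s/4$ observations. An unpulled arm in round $n$ uses a length $k\ge nJ/(8K)$. This includes the default $k=1$, which occurs only when $nJ<K$.

Put $\bar\tau=\kappa\sqrt d/I$, and let $s_a$ be the current number of pulls of arm $a$. In round $n$ we then have
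$$\omega_a\le\bar\omega(s_a)+\beta_n,\qquad\bar\omega(s)=C\sqrt{\frac\ell{s+1}}+\frac{C\ell^{3/2}\bar\tau}{s+1},\qquad\beta_n=\frac{C\ell^{3/2}K\bar\tau}n.$$

The job in use is determined by $s_a$ when $s_a\ge1$, and by $n$ otherwise. So at most $2KN$ estimates can ever be used. Let $G$ be the event that all of them are within their widths of the truth. It is independent of the variables $\xi_{a,n}$.

By (8) and (11), at an additive cost $C$ we may count regret only when $G$ holds and all $|\xi_{a,n}|\le\sqrt{2\ell}$. The index $\vartheta_a=\hat r_a+\omega_a\xi_{a,n}$ then satisfies $|\vartheta_a-r_a|\le g\omega_a$, where $g=1+\sqrt{2\ell}$.

**Counting suboptimal pulls.** If $A_n=a\ne a^*$, then $\Delta_a\le g(\omega_a+\omega_{a^*})$. One of three cases holds.

1. $\Delta_a\le4g\beta_n$.
2. Case 1 fails and $g\omega_a\ge\Delta_a/2$. Then $\Delta_a\le4g\bar\omega(s_a)$.
3. Case 1 fails and $g\omega_a<\Delta_a/2$. Then $\vartheta_a<r_{a^*}$ and $\Delta_a\le4g\bar\omega(s_{a^*})$.

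Let $\nu_a=\#\{0\le s<N:\Delta_a\le4g\bar\omega(s)\}$. Case 2 occurs at most $\nu_a$ times for arm $a$.

For Case 3, let $H_n$ be the event that $a$ has the largest index among the suboptimal arms, that $\vartheta_a<r_{a^*}$, and that $\Delta_a\le4g\bar\omega(s_{a^*})$. Condition on all parameters, observations and job noises, and suppose that $G$ holds. Then $H_n$ is independent of $\xi_{a^*,n}$.

On $H_n\cap\{\xi_{a^*,n}\ge1\}$, the optimal arm has index at least $r_{a^*}$ and is played. This raises $s_{a^*}$, so it happens at most $\nu_a$ times. Since $\mathbb P(\xi\ge1)>1/7$, the conditional expected number of rounds in Case 3 is at most $7\nu_a$. Therefore
$$\mathfrak R(N)\le C+4g\sum_{n=1}^N\beta_n+8\sum_a\mathbb E[\Delta_a\nu_a].\tag{12}$$

By (7), $\mathbb E[\Delta_a\mathbb I(\Delta_a\le u+u')]\le4\sqrt\kappa\,u^2+2u'$ for all $u,u'\ge0$. Taking $u$ and $u'$ to be the two terms of $4g\bar\omega(s)$ gives
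$$\mathbb E[\Delta_a\nu_a]\le C\ell^2(\sqrt\kappa+\bar\tau)\sum_{s=0}^{N-1}\frac1{s+1}\le C\ell^3(\sqrt\kappa+\bar\tau).$$
Also $4g\sum_n\beta_n\le C\ell^3K\bar\tau$. Substituting both bounds into (12) proves the theorem. ∎
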